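\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Fb}{\overline{F}}

\begin{document}

\title{Dividend Bands under Excess-of-Loss Reinsurance and Optional Capital Injections: Two Suffice for Log-Convex Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Goreac, Li and Xu study a Cram\'er--Lundberg insurer who controls dividends, reinsurance and capital injections of unit cost $k$, and who may prefer bankruptcy to an injection. We ask how many dividend barriers this insurer needs when the treaties are of excess-of-loss type and are priced at expected value with loading $\theta$. Suppose that the claims have a log-convex tail and that the premium is concave and non-decreasing in the reserve, with slope below the discount rate. Then the answer is at most two. When two are needed, cover is bought at the lower barrier and not at the upper one. The bound is attained. Take a constant gross premium with loading in $(0,\theta]$, and any log-convex tail that is not eventually exponential and whose mean excess grows at most linearly. Then one barrier suffices for all discount rates if and only if $k\le1+\theta$. These results include the model without injections, $k=\infty$. Finally, if a riskless income is allowed, the exponential laws are the only claim laws of finite mean for which one barrier always suffices.

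\section{Preliminaries}
\subsection{Introduction}

In \cite{GLX}, Goreac, Li and Xu consider an insurer who pays dividends $L$, receives capital injections $I$ and chooses a reinsurance treaty at each instant. For excess-of-loss treaties with retention $\alpha_t\in[0,\infty]$, the reserve is
\begin{equation}\label{X}
X_t=x+\int_0^tp^{\alpha_s}(X_s)\,ds-\sum_{i=1}^{N_t}C_i\wedge\alpha_{\tau_i}-L_t+I_t .
\end{equation}
The aim is to maximise the expected discounted value of $dL-k\,dI$ up to bankruptcy. Injections are optional. The authors describe the value by a linear program and propose an algorithm for it. As a benchmark they suggest the $(a,b)$-policies known from the problem without reinsurance: cover deficits up to $a$, and pay dividends at a single barrier $b$. We ask what replaces these policies once excess-of-loss cover is available.

Without reinsurance or injections, Gerber \cite{Ge} showed that a band strategy is optimal, and that one barrier suffices for exponential claims. Loeffen \cite{Lo} extended the second statement to completely monotone densities, Kyprianou, Rivero and Song \cite{KRS} to log-convex densities, and Loeffen and Renaud \cite{LR} to log-convex tails. For optional injections, $(a,b)$-policies were studied by Gajek and Kuci\'nski \cite{GK} and by Avram, Goreac, Li and Wu \cite{AGLW}, who treat exponential claims explicitly.

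With dynamic reinsurance and no injections, Azcue and Muler \cite{AM} proved that a band strategy is optimal. Their theorem does not bound the number of bands. Excess-of-loss cover is also studied by Mnif and Sulem \cite{MS}, and proportional cover with injections by Aljaberi, Khedher and Mnif \cite{AKM}. In the diffusion approximation of the excess-of-loss problem, one barrier is optimal \cite{AHT}.

In view of \cite{LR} and \cite{AHT}, one might expect a single barrier for log-convex tails. The obstacle is limited liability. An excess-of-loss treaty cannot insure moderate claims without also insuring the very large ones, which the shareholders could escape by going bankrupt. Two regimes therefore compete: buy enough cover to survive the next claim for certain, or buy none. We show that, for log-convex tails, each regime supports at most one barrier, and that both barriers can be needed.

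\medskip\noindent\textbf{Contributions and related work.}
The following hold under Assumption \ref{Ass}, which fixes expected-value pricing with loading $\theta$.
\begin{enumerate}
\item For every log-convex tail and every $k\in(1,\infty]$, a strategy with at most two bands is optimal. When two are needed, we identify the treaty at each barrier (Theorem \ref{ThmTwo}). We know of no earlier bound on the number of bands for this class of laws under dynamic excess-of-loss reinsurance, even for $k=\infty$.
\item Let the gross premium be constant with loading in $(0,\theta]$, and let $k>1+\theta$. Suppose that the hazard rate is monotone and not eventually constant, and that the mean excess grows at most linearly. Then barriers fail on a non-empty open set of discount rates (Theorem \ref{ThmFail}). For log-convex tails the threshold $k=1+\theta$ is exact (Corollary \ref{CorK}).
\item If a riskless income is allowed, as it is in \cite{GLX}, then barriers are optimal for all parameter values exactly when the claims are exponential (Theorem \ref{ThmExp}). Only a finite mean is assumed here. Miao \cite{Mi} has characterised the exponential law through barrier optimality in renewal risk models. In the compound Poisson model without reinsurance or injections, \cite{LR} rules out such a characterisation.
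\end{enumerate}
Section \ref{SecHJB} adapts known material. The description of the value as a least super-solution is in \cite{AM,GLX}, and the decomposition into bands follows \cite{Ge,AM,Sc}. The reduction to retentions that are either infinite or at most the reserve goes back to Hipp and Vogt \cite{HV}, in ruin minimisation. We give proofs because our setting is contained neither in \cite{AM} nor in \cite{GLX}.

\medskip\noindent\textbf{Plan.}
Section \ref{SecModel} sets up the problem and Section \ref{SecHJB} its variational inequality. Section \ref{SecTwo} bounds the number of bands, and Section \ref{SecFail} shows when one barrier fails. The proofs are collected in the Appendix.

\subsection{Notations}
We write $x\wedge y=\min(x,y)$, $x^+=\max(x,0)$ and $\R_+=[0,\infty)$. For a generic claim $C$ with distribution function $F$, put
\[
\Fb=1-F,\qquad m=\E C,\qquad S(y)=\E(C-y)^+=\int_y^\infty\Fb(t)\,dt .
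\]
The \emph{mean excess} is $S/\Fb$. If $F$ has a density $f$ and $\Fb>0$, the \emph{hazard rate} is $\mu=f/\Fb$. The tail is \emph{log-convex} if $\Fb>0$ and $\log\Fb$ is convex on $\R_+$. In that case $F$ has a density, and we take $\mu$ non-increasing and right-continuous, with $\mu(0)=\infty$ allowed.

\section{Description of the Problem}\label{SecModel}
\subsection{Basic Assumptions}
Claims are independent copies of $C$. They arrive at the times $\tau_i$ of an independent Poisson process $N$ of intensity $\lambda>0$. The discount rate is $q>0$, the reinsurer's loading is $\theta>0$, and $\kappa=1+\theta$.

\begin{assumption}\label{Ass}
The following conditions are always in force.

\textbf{[A1]} $C>0$, $m<\infty$ and $k\in(1,\infty]$. If $k=\infty$, injections are forbidden and $F$ is continuous.

\textbf{[A2]} The premium retained under the retention $\alpha\in[0,\infty]$ is
\[
p^\alpha(x)=c(x)+\lambda\kappa\,\E(C\wedge\alpha).
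\]
Here $c\in C^1(\R_+)$ is concave, $0\le c'\le r<q$, and $p_0:=p^\infty(0)>0$.
\end{assumption}

Thus $p^\infty$ is the gross premium and the cover costs $\lambda\kappa S(\alpha)$. For $c\ge0$ and $k<\infty$ this is the model of \cite{GLX}, with $p(y,x)=c(x)+\lambda\kappa y$ and the treaty class $\mathcal R_{XL}$. The term $c$ is then a riskless income. A constant $c\le0$ means that the insurer's loading is at most the reinsurer's, which is the usual actuarial convention. The case $c=0$ belongs to both settings.

\subsection{Strategies and Value}
A strategy consists of a predictable retention $\alpha_t$ with $p^{\alpha_t}(X_{t-})\ge0$, and of non-decreasing adapted c\`adl\`ag processes $L,I$. We require $L_{0-}=I_{0-}=0$ and $\E\int e^{-qt}dI_t<\infty$. The reserve is given by \eqref{X}, and bankruptcy occurs at $\sigma=\inf\{t:X_t<0\}$. Only a claim may cause bankruptcy, and nothing is paid or injected from time $\sigma$ on. The value is
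\[
V(x)=\sup\ \E_x\int_{[0,\sigma)}e^{-qt}(dL_t-k\,dI_t),\qquad x\ge0 .
\]
For $x<0$ we put $V(x)=(V(0)+kx)^+$, which is $0$ if $k=\infty$. The \emph{rescue limit} is $a=V(0)/k$.

\begin{definition}
A \emph{barrier strategy} with level $b\ge0$ pays just enough dividends to keep the reserve at most $b$. A \emph{two-band strategy} has levels $0\le b_1<\beta<b_2$. It pays nothing on $[0,b_1)\cup[\beta,b_2)$ and pays the incoming premium at $b_1$ and $b_2$. By lump sums it brings the reserve from $(b_1,\beta)$ to $b_1$, and from $(b_2,\infty)$ to $b_2$.

Such a dividend rule is called \emph{optimal} if, together with some reinsurance and injection policy, it attains $V(x)$ for every $x\ge0$.
\end{definition}

\section{The Hamilton--Jacobi--Bellman Variational Inequality}\label{SecHJB}

At reserve $x$ we index a treaty by its \emph{floor} $\ell=x-\alpha\in[-\infty,x]$, the lowest level to which the next claim can take the reserve. The floor $-\infty$ means that no cover is bought. For $W\ge0$ non-decreasing and right-continuous on $\R$, and for $x,v\ge0$, put
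\begin{align}
H_\ell W(x,v)&=p^\alpha(x)v-(\lambda+q)W(x)+\lambda\E W(x-C\wedge\alpha)\label{H1}\\
&=c(x)v-qW(x)+\lambda\int_{(\ell,x]}\Fb(x-y)\big(\kappa v\,dy-dW(y)\big),\label{H2}
\end{align}
and $HW=\sup_\ell H_\ell W$. By \eqref{H2},
\begin{equation}\label{mono}
W_1-W_2\text{ non-negative and non-decreasing}\quad\Longrightarrow\quad H_\ell W_1\le H_\ell W_2 .
\end{equation}

A \emph{profile} is a positive, non-decreasing, locally Lipschitz function $W$ on $\R_+$, extended by $W(y)=(W(0)+ky)^+$ for $y<0$. Adding $\varepsilon\ge0$ to a profile on $\R_+$ raises its extension by at most $\varepsilon$. The new profile, written $W+\varepsilon$, therefore satisfies
\begin{equation}\label{shift}
H(W+\varepsilon)\le HW-q\varepsilon .
\end{equation}

For a profile, the measure $\kappa v\,dy-dW$ is non-negative to the left of $-W(0)/k$ and has constant sign on $[-W(0)/k,0]$. Every negative floor is thus dominated by $0$ or by $-\infty$, and
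\[
HW(x,v)=\max\big\{H_\ell W(x,v):\ \ell\in\{-\infty\}\cup[0,x]\big\}.
\]
This function is continuous in $(x,v)$, by \eqref{H1} and [A1]. It is convex in $v$, is at most $-qW(x)$ at $v=0$, and tends to $\infty$ with $v$. Hence it has a unique root $v=G_W(x)>0$, at which its sign changes from negative to positive. The function $G_W$ is continuous, and
\begin{equation}\label{Gb}
qW(x)\le p^\infty(x)\,G_W(x)\le(\lambda+q)W(x).
\end{equation}
The super-solutions form the class
\[
\U=\{W\text{ a profile}:\ 1\le W'\le k\wedge G_W\ \text{a.e. on }\R_+\}.
\]

\begin{proposition}\label{PropHJB}
\begin{enumerate}
\item $V$ is the least element of $\U$, and $x+\frac{p_0}{\lambda+q}\le V(x)\le x+\frac{p_0}q$ on $\R_+$.
\item Put $G=G_V$ and $\A=\{x\ge0:G(x)=1\}$. Then $\A$ is a non-empty compact subset of $[0,p_0/(q-r)]$. On $[0,\min\A]$ we have $V'=G<k$, and on $(\max\A,\infty)$ we have $V'=1$. For each gap $(b,b')$ between points of $\A$ there is $\beta\in[b,b']$ such that $V'=1$ on $(b,\beta)$ and $V'=G$ on $(\beta,b')$.
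\item Call $\ell\in\{-\infty\}\cup[0,x]$ \emph{optimal at} $x$ if $H_\ell V(x,G(x))=0$. The following strategy attains $V$. Use the lowest optimal floor. Bring a negative reserve back to $0$ if it is at least $-a$, and go bankrupt otherwise. Pay out the premium on $\A$. From $(\max\A,\infty)$ and from each interval $(b,\beta)$, pay a lump sum down to the left endpoint. Pay nothing elsewhere.
\item The barrier strategy with level $b$ is optimal if and only if
\begin{equation}\label{form}
b\in\A,\qquad V'=G\ \text{a.e. on }(0,b),\qquad V'=1\ \text{on }(b,\infty).
\end{equation}
\end{enumerate}
\end{proposition}

To bound the number of bands, it is therefore enough to count the points of $\A$.

\section{At Most Two Bands for Log-Convex Tails}\label{SecTwo}
\subsection{Linear Continuation from a Record}
The tail is log-convex throughout this section. A classical way to test a barrier is to continue the value linearly beyond it. We do this from every running minimum of $V'$, keeping the floor fixed while the reserve moves.

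Call $z\ge0$ a \emph{record} if $v:=G(z)$ satisfies $v\le k$ and $V'\ge v$ a.e. on $(0,z)$. Every point of $\A$ is a record. Let $W_z$ equal $V/v$ on $(-\infty,z]$, and continue it with slope $1$ beyond $z$. For $\ell\in\{-\infty\}\cup[0,z]$ and $s\ge0$, put
\[
h_{z,\ell}(s)=H_\ell W_z(z+s,1).
\]
Then $h_{z,\ell}(0)\le0$, with equality exactly when $\ell$ is optimal at $z$.

Let $\nu_{z,\ell}$ be the signed measure equal to $\theta\,dy$ on $(-\infty,\ell]$ and to $dV/v-dy$ on $(\ell,z]$. By \eqref{H2},
\[
h_{z,\ell}(s)=c(z+s)-q\Big(\frac{V(z)}v+s\Big)+\lambda\theta m-\lambda\int\Fb(z+s-y)\,\nu_{z,\ell}(dy).
\]
With $D_{z,\ell}(t)=\int f(z+t-y)\,\nu_{z,\ell}(dy)$, it follows that
\begin{equation}\label{hD}
h_{z,\ell}(s)=h_{z,\ell}(0)+\int_0^s\big(c'(z+t)-q+\lambda D_{z,\ell}(t)\big)\,dt .
\end{equation}
The pair $(z,\ell)$ is \emph{critical} if $z$ is a record, $\ell$ is optimal at $z$, and $\lambda D_{z,\ell}(0)\le q-c'(z)$.

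\begin{lemma}\label{LemRec}
Let $z$ be a record.
\begin{enumerate}
\item[(a)] If $\ell$ is optimal at $z$ and $(z,\ell)$ is not critical, then $G(z+s)<G(z)$ for all small $s>0$. In particular, at a point of $\A$ every optimal floor gives a critical pair.
\item[(b)] If $(z,\ell)$ is critical, then $h_{z,\ell}(s)<0$ for all $s>0$.
\item[(c)] If $-\infty$ is optimal at $z$, then $h_{z,\ell}\le h_{z,-\infty}$ for all $\ell\in[0,z]$.
\item[(d)] If $x\in\A$, $x>z$ and $\ell$ is optimal at $x$, then $h_{z,\ell\wedge z}(x-z)\ge0$.
\end{enumerate}
\end{lemma}

\subsection{The Two-Band Theorem}

\begin{theorem}\label{ThmTwo}
Let the claims have a log-convex tail, and let $k\in(1,\infty]$. Then $\A$ has at most two points, so that a barrier strategy or a two-band strategy is optimal. If $\A=\{b_1,b_2\}$ with $b_1<b_2$, then:
\begin{enumerate}
\item $V$ is strictly concave on $[0,b_1]$;
\item the only optimal floor at $b_1$ is $\ell_*=\min\{y\in[0,b_1]:G(y)\le1+\theta\}$;
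\item the only optimal floor at $b_2$ is $-\infty$;
\item $k>1+\theta$, and the hazard rate is not constant on $(b_1-\ell_*,\infty)$.
\end{enumerate}
In particular, a barrier strategy is optimal if $k\le1+\theta$ or if the claims are exponential.
\end{theorem}

So a company at the lower barrier survives the next claim without outside capital, while the richer company at the upper barrier carries no cover at all.

\section{When One Barrier Is Not Enough}\label{SecFail}
\subsection{Premiums without Riskless Income}
In this subsection $c\le0$ is constant, $F$ has a density, and $\Fb>0$. Let $y_\theta>0$ be the unique solution of
\[
\E[C;\,C\le y]=(1+\theta)\,S(y).
\]
The left side increases from $0$ to $m$, and the right side decreases strictly to $0$. Note that $y_\theta\to\infty$ as $\theta\to\infty$.

\begin{lemma}\label{LemTie}
Let $b\in\A$, and let a finite floor $\ell\in[0,b]$ be optimal at $b$.
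\begin{enumerate}
\item[(a)] We have $qV(b)\le\lambda\theta b$ and $b-\ell\ge y_\theta$.
\item[(b)] Suppose that
\begin{equation}\label{haz}
\mu\text{ is monotone on }(y_0,\infty)\text{ for some }y_0\in[0,y_\theta),\text{ and is not eventually constant.}
\end{equation}
Then $-\infty$ is not optimal at $b$.
\end{enumerate}
\end{lemma}

Under the hypotheses of the next theorem, a patient company is reinsured at its barrier and an impatient one is not. Part (b) prevents a single barrier from passing from one regime to the other as $q$ varies.

\begin{theorem}\label{ThmFail}
Fix a constant $c\le0$ with $p_0>\lambda m$, and fix $k\in(1+\theta,\infty]$. Assume \eqref{haz} and
\begin{equation}\label{me}
S(y)\le M(1+y)\Fb(y)\quad\text{for some }M\text{ and all }y\ge0 .
\end{equation}
Then the set $Q$ of discount rates for which no barrier strategy is optimal is open and non-empty.
\end{theorem}

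The theorem applies, for every $\theta$, to gamma and Weibull laws of shape different from $1$, to non-degenerate finite mixtures of exponentials, and to the Pareto tails $(1+y)^{-\gamma}$ with $\gamma>1$. It applies to lognormal laws once $\theta$ is large.

\begin{corollary}\label{CorK}
Fix a constant $c\le0$ with $p_0>\lambda m$. Let the tail be log-convex and satisfy \eqref{me}, with a hazard rate that is not eventually constant. Then a barrier strategy is optimal for every $q>0$ if and only if $k\le1+\theta$. For $k>1+\theta$, the set $Q$ is bounded away from $0$ and $\infty$, and a two-band strategy is optimal for each $q\in Q$.
\end{corollary}

\subsection{A Characterisation of the Exponential Law}

\begin{theorem}\label{ThmExp}
Fix $\lambda,\theta>0$, and let $F$ be any law on $(0,\infty)$ with finite mean. The following are equivalent.
\begin{enumerate}
\item A barrier strategy is optimal for all constants $c\ge0$, $q>0$ and $k\in(1,\infty)$.
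\item $F$ is exponential.
\end{enumerate}
\end{theorem}

\begin{example}\label{Ex}
The range $c\ge0$ cannot be replaced by $c\le0$. Let $\mu=2$ on $[0,1/4)$ and $\mu=1$ afterwards. Then $\E[C;C\le1/4]\le1/4<e^{-1/2}=S(1/4)$, so $y_\theta>1/4$ for every $\theta$. For constant $c\le0$, Lemma \ref{LemTie}(a) and item 4 of Theorem \ref{ThmTwo} show that $\A$ cannot have two points. Hence a barrier is always optimal. This also shows that eventually constant hazard rates must be excluded in Corollary \ref{CorK}.
\end{example}

\section*{Conclusions}
For log-convex tails and under Assumption \ref{Ass}, excess-of-loss cover replaces the two thresholds $(a,b)$ by at most four, $(a,b_1,\beta,b_2)$. Already for a mixture of two exponentials, a numerical method that assumes a single barrier misses the optimum on an open set of discount rates. We have not decided whether $Q$ is an interval in Corollary \ref{CorK}. Nor have we classified all the laws for which barriers are always optimal when $c\le0$: Theorem \ref{ThmFail} and Example \ref{Ex} give only a partial answer.

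\section{Appendix}
\subsection{Proof of Proposition \ref{PropHJB}}

\emph{Step 1: $\U$ has a least element.} If $W\in\U$, then $G_W\ge1$ everywhere by continuity. So \eqref{Gb} gives $W(0)\ge w_0:=p_0/(\lambda+q)$. The profile $W^0(x)=x+p_0/q$ belongs to $\U$, because $p^\infty(x)\le p_0+rx\le qW^0(x)$.

The class $\U$ is stable under minima. Indeed, let $W=W_1\wedge W_2$. At almost every $x$ there is $i$ with $W(x)=W_i(x)$ and $W'(x)=W_i'(x)$, and then $HW(x,\cdot)\le HW_i(x,\cdot)$ by \eqref{H1}.

By \eqref{Gb}, the elements of $\U$ below $W^0$ are locally equi-Lipschitz. Hence $U=\inf\U$ is a profile, and it is the locally uniform limit of a decreasing sequence $W_n\le W^0$ in $\U$. Then $HW_n\to HU$, so $G_{W_n}\to G_U$ pointwise and locally boundedly. The inequalities defining $\U$ pass to the limit in integrated form, and $U\in\U$. Until we have shown that $U=V$, the symbols $G$ and $\A$ refer to $U$.

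\medskip\emph{Step 2: the shape of $U$.} Put $\Gamma=k\wedge G$, and let $J$ be a component of $\R_+\setminus\A$. We claim that there is no $z\in J$ for which both sets
\[
\{x\in J:x<z,\ U'(x)>1\},\qquad\{x\in J:x>z,\ U'(x)<\Gamma(x)\}
\]
have positive measure. Otherwise, choose $z_0<z<z_1$ in $J$ and $\delta>0$ so that $\Gamma>1+2\delta$ on $[z_0,z_1]$ and
\[
E_-=[z_0,z]\cap\{U'>1+\delta\},\qquad E_+=[z,z_1]\cap\{U'<\Gamma-\delta\}
\]
have positive measure. Let $K=(\lambda+q)\max_{[z_0,z_1]}G/(qw_0)$. On $[z_0,z_1]$, solve
\[
\chi'=K\chi\mathbf 1_{\{U'>1+\delta\}}+\mathbf 1_{E_-}-K'\mathbf 1_{E_+},\qquad\chi(z_0)=0,
\]
where $K'>0$ is chosen so that $\chi(z_1)=0$. Put $\chi=0$ elsewhere. By variation of constants, $\chi\ge0$ and $\chi(z)>0$. Moreover $\chi'\le0$ where $U'\le1+\delta$, and $\chi'\ge K\chi$ where $U'\ge\Gamma-\delta$.

For small $\varepsilon>0$, the profile $W=U-\varepsilon\chi$ therefore satisfies $1\le W'\le k$ and $G-W'\ge\varepsilon K\chi$ a.e. By \eqref{H1} and convexity in $v$,
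\[
HW(x,W')\le HU(x,W')+(\lambda+q)\varepsilon\chi\le-qw_0\frac{G-W'}{G}+(\lambda+q)\varepsilon\chi\le0 .
\]
So $W\in\U$, which contradicts minimality and proves the claim.

Consequently there is $\beta\in[\inf J,\sup J]$ such that, a.e. on $J$, $U'=1$ to the left of $\beta$ and $U'=\Gamma$ to the right. If $0\in J$, the same construction with $z_0=z=0$ and $\chi(0)=1$ shows that $\beta=0$.

By \eqref{Gb}, $G(x)\ge qx/(p_0+rx)$. Hence $\A\subset[0,p_0/(q-r)]$ and $\liminf_{x\to\infty}\Gamma(x)>1$. Since $U\le W^0$, the unbounded component has $\beta=\infty$. It therefore does not contain $0$, and $\A\ne\emptyset$.

Finally, let $J$ be bounded with right endpoint $b'$. We show that $G<k$ on $[\beta,b']$. Otherwise $k<\infty$, and there is a last point $x\in[\beta,b')$ with $G(x)=k$. Then $U(x+s)-U(x)=ks+o(s)$ as $s\downarrow0$. Since $U$ is $k$-Lipschitz on $\R$, \eqref{H1} gives
\[
HU(x+s,k)\le rks-(\lambda+q)ks+\lambda ks+o(s)<0 .
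\]
So $G(x+s)>k$ for small $s$, a contradiction. Item 2 thus holds for $U$.

\medskip\emph{Step 3: $U=V$.} Take any strategy. Between claims,
\[
dU(X_t)\le G(X_t)p^{\alpha_t}(X_t)\,dt-dL_t+k\,dI_t .
\]
To see this, apply the chain rule to $\varepsilon^{-1}\int_x^{x+\varepsilon}U$ and let $\varepsilon\to0$. This function is $C^1$ on $\R_+$, with derivative between $1$ and $k\wedge\max_{[x,x+\varepsilon]}G$. At a claim time,
\[
U(X_t)\le U(X_{t-}-C\wedge\alpha_t)+k\Delta I_t-\Delta L_t .
\]
The claim terms are integrable on bounded time intervals, because $U\le W^0$ and $X_t\le e^{rt}(x+p_0t+I_t)$. We compensate them, use $U\ge0$, and let the horizon tend to infinity. With $\ell_t=X_t-\alpha_t$, this gives
\begin{equation}\label{ver}
\E_x\int_{[0,\sigma)}e^{-qt}(dL_t-k\,dI_t)\le U(x)+\E_x\int_0^\sigma e^{-qt}H_{\ell_t}U(X_t,G(X_t))\,dt\le U(x).
\end{equation}

Now consider the strategy in item 3, built from $U$. The lowest optimal floor is a lower semicontinuous, hence Borel, function of $x$. Its premium $p^*(x)$ satisfies $p^*G\ge qU$, so $p^*\ge qp_0/(\lambda+q)$ by \eqref{Gb}. Where no dividend is paid, the motion between claims is thus well defined by inverting $\int dx/p^*(x)$, and there $U'=G$. Every inequality above is then an equality. The reserve stays bounded before bankruptcy, and $U(X_\sigma)=0$ when $\sigma<\infty$. So the strategy earns $U(x)$. This proves items 1--3.

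\medskip\emph{Step 4: item 4.} If \eqref{form} holds, the last argument applies to the barrier strategy with level $b$.

Conversely, let that strategy be optimal. Then $V(x)\le x-b+V(b)$ for $x>b$, so $V'=1$ there. Suppose that $V'<G$ on a non-null subset of $(0,b)$. By item 2, $V'=1<G$ near some interval $[x,x']\subset(0,b)$ with $x<x'$. Start the strategy at $x$, and let $\tau$ be the first time at which a claim occurs or the reserve is at least $x'$.

Before $\tau$ the reserve stays in $[x,x']$. There we may replace $G$ by $1$ in the derivation of \eqref{ver}, and the integrand becomes strictly negative. If $\tau=0$, an injection has carried the reserve across $[x,x']$, which loses $(k-1)(x'-x)$ in the same inequality. So the strategy earns less than $V(x)$, a contradiction.

Hence $V'=G$ a.e. on $(0,b)$. If $b\notin\A$, item 2 would give $V'=G>1$ just to the right of $b$. So $b\in\A$. \qed

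\subsection{Proof of Lemma \ref{LemRec}}

We first note an identity that needs only $\Fb$ continuous and positive. For $z\ge0$ and $v=G(z)$, put
\[
\Xi_z(y)=\int_{(-\infty,y]}\Fb(z-t)\Big(\kappa\,dt-\frac{dV(t)}v\Big)=\frac{H_{-\infty}V(z,v)-H_yV(z,v)}{\lambda v},\qquad y\le z,
\]
and $\phi_s(y)=\Fb(z+s-y)/\Fb(z-y)$. Whenever $\phi_s$ is non-increasing on $(-\infty,\ell]$, Fubini's theorem gives
\begin{equation}\label{parts}
\int_{(-\infty,\ell]}\Fb(z+s-y)\Big(\kappa\,dy-\frac{dV(y)}v\Big)=\phi_s(\ell)\,\Xi_z(\ell)+\int_{-\infty}^\ell\Xi_z\,d(-\phi_s).
\end{equation}
If $-\infty$ is optimal at $z$, then $\Xi_z\ge0$ on $(-\infty,z]$.

Now let the tail be log-convex. Then $\mu>0$, and $f=\mu\Fb$ is strictly decreasing and right-continuous. For each $t>0$, the ratio $\Fb(y+t)/\Fb(y)$ is non-decreasing in $y$.

(a) By monotone convergence, applied to each sign of $\nu_{z,\ell}$, we have $D_{z,\ell}(t)\to D_{z,\ell}(0)\in(-\infty,\infty]$ as $t\downarrow0$. So \eqref{hD} gives $h_{z,\ell}(s)\ge\delta s$ for some $\delta>0$ and all small $s$. Since $V'\le G\le v+o(1)$ a.e. on $(z,z+s)$,
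\[
H_\ell V(z+s,v)=v\,h_{z,\ell}(s)-\int_z^{z+s}\big(q+\lambda\Fb(z+s-y)\big)(V'(y)-v)\,dy\ge v\delta s-o(s).
\]
This is positive for small $s$, so $G(z+s)<v$. The last assertion follows from $G\ge1$.

(b) If $\ell$ is finite, then $\nu_{z,\ell}$ is a non-zero positive measure with bounded density. So $D_{z,\ell}(t)<D_{z,\ell}(0)$ for $t>0$.

If $\ell=-\infty$, then $\nu_{z,\ell}$ equals $-dy$ on $(-\infty,-a)$ and is non-negative on $[-a,z]$. Put $\rho=\Fb(z+a+t)/\Fb(z+a)\in(0,1)$. For $0\le y\le z+a$,
\[
f(y+t)\le\mu(y)\Fb(y+t)\le\rho f(y).
\]
The negative part of $\nu_{z,\ell}$ contributes $-\Fb(z+a+t)=-\rho\Fb(z+a)$. Hence $D_{z,\ell}(t)\le\rho D_{z,\ell}(0)$.

Since $q-c'(z)>0$, in both cases $\lambda D_{z,\ell}(t)<q-c'(z)\le q-c'(z+t)$. Now apply \eqref{hD}.

(c) The difference $h_{z,-\infty}(s)-h_{z,\ell}(s)$ is $\lambda$ times the left side of \eqref{parts}. Here $\phi_s$ is non-increasing and $\Xi_z\ge0$, so the difference is non-negative.

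(d) The function $V-W_z$ is non-negative and non-decreasing, since $v\ge1$ and $V'\ge1$ on $\R_+$. By \eqref{mono},
\[
0=H_\ell V(x,1)\le H_\ell W_z(x,1)\le H_{\ell\wedge z}W_z(x,1).
\]
The last step uses $\kappa\,dy-dW_z=\theta\,dy$ on $(z,x]$. \qed

\subsection{Proof of Theorem \ref{ThmTwo}}

Parts (b), (c) and (d) of Lemma \ref{LemRec} give
\begin{equation}\label{last}
(z,-\infty)\text{ critical}\quad\Longrightarrow\quad\A\cap(z,\infty)=\emptyset .
\end{equation}
By part (a), a point of $\A$ at which $-\infty$ is optimal is therefore the largest point of $\A$.

\medskip\emph{Step 1: the first critical record.} Put $b_1=\min\A$. Let $Z$ be the set of $z\in[0,b_1]$ that belong to a critical pair. It contains $b_1$, and we show that it is closed.

Let $(z_n,\ell_n)$ be critical, with $z_n\to z$ in $[0,b_1]$. Along a subsequence, either all $\ell_n$ equal $\ell=-\infty$, or $\ell_n\to\ell\in[0,z]$. Since $V'=G<k$ on $[0,b_1]$, the records there are the running minima of $G$. By continuity, $z$ is a record and $\ell$ is optimal at $z$.

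The density of $\nu_{z_n,\ell_n}$ at $z_n-y$ is uniformly bounded. For almost every $y>0$ it converges to the density of $\nu_{z,\ell}$ at $z-y$, because $V'$ is piecewise continuous on $(-\infty,b_1]$. An atom occurs only if $k=\infty$ and $\ell=-\infty$. It contributes $V(0)f(z_n)/G(z_n)$ to $D_{z_n,\ell_n}(0)$, and $f$ is lower semicontinuous. Hence $D_{z,\ell}(0)\le\liminf D_{z_n,\ell_n}(0)$, and $(z,\ell)$ is critical.

Let $z_*=\min Z$, and let $(z_*,\ell_*)$ be critical. Then $G$ is strictly decreasing on $[0,z_*]$. Indeed, suppose that for some $x\le z_*$ the minimum of $G$ on $[0,x]$ is attained at $y<x$. Then $y$ is a record, and Lemma \ref{LemRec}(a) puts $y$ in $Z$. This contradicts $y<z_*$.

\medskip\emph{Step 2: counting.} If $\ell_*=-\infty$, then \eqref{last} gives $\A=\{z_*\}$.

Suppose that $\ell_*$ is finite. On $[0,z_*]$, the function $\kappa-G(y)/G(z_*)$ is strictly increasing, and it equals $\theta>0$ at $z_*$. By \eqref{H2}, the map $\ell\mapsto h_{z_*,\ell}(s)$ has on $[0,z_*]$ the unique maximiser
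\[
\min\{y\in[0,z_*]:G(y)\le\kappa G(z_*)\},
\]
which does not depend on $s\ge0$. Taking $s=0$ identifies it with $\ell_*$. So Lemma \ref{LemRec}(b) gives
\[
h_{z_*,\ell}(s)<0\qquad\text{for all }\ell\in[0,z_*]\text{ and }s>0 .
\]
By Lemma \ref{LemRec}(d), the only optimal floor at a point of $\A\cap(z_*,\infty)$ is $-\infty$. Such a point is the largest point of $\A$, so there is at most one. As $z_*\le\min\A$, the set $\A$ has at most two points.

If $\A$ has one point, \eqref{form} holds. If $\A=\{b_1,b_2\}$, take $\beta$ from Proposition \ref{PropHJB}. For $\beta=b_1$, \eqref{form} holds with level $b_2$, and for $\beta=b_2$ it holds with level $b_1$. Otherwise the strategy in item 3 of that proposition has two bands.

\medskip\emph{Step 3: the case of two points.} Here $z_*=b_1$, and $-\infty$ is not optimal at $b_1$ by \eqref{last}. Items 1--3 follow from Steps 1 and 2.

If $k\le\kappa$, then $\kappa\,dy-dV\ge0$ on $\R$, so $-\infty$ would be optimal at $b_1$. Hence $k>\kappa$.

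Suppose that $\mu$ is constant on $(b_1-\ell_*,\infty)$. Then $\phi_s$ is constant on $(-\infty,\ell_*]$. Since $\Xi_{b_1}(\ell_*)\le0$, \eqref{parts} gives $h_{b_1,-\infty}(s)\le h_{b_1,\ell_*}(s)<0$ for $s>0$. This contradicts Lemma \ref{LemRec}(d) at $x=b_2$. \qed

\subsection{Proof of Lemma \ref{LemTie}}

(a) Put $\alpha=b-\ell$. Since $c\le0$ and $\kappa-V'\le\theta$ on $\R_+$, the equation $H_\ell V(b,1)=0$ gives
\begin{equation}\label{e1}
qV(b)\le\lambda\theta\,\E(C\wedge\alpha)\le\lambda\theta b .
\end{equation}
In particular $\ell<b$. For $x$ near $b$,
\[
H_\ell V(x,1)=c-qV(x)+\lambda\int_\ell^x(\kappa-V'(y))\,dy-\lambda\int_\ell^xF(x-y)(\kappa-V'(y))\,dy .
\]
The last integral is $C^1$ in $x$, because its derivative is the convolution of $f$ with a locally bounded function. Also $V'(b)$ exists and equals $1$, because $1\le V'\le G$ a.e. and $G(b)=1$. So $H_\ell V(\cdot,1)$ is differentiable at $b$, where it attains its maximum $0$. Hence
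\begin{equation}\label{e2}
H_\ell V(b+s,1)=o(s)\quad(s\to0),
\end{equation}
and the vanishing of the derivative gives
\[
q=\lambda\theta-\lambda\int_\ell^bf(b-y)(\kappa-V'(y))\,dy\ge\lambda\theta\Fb(\alpha).
\]
Together with \eqref{e1}, this yields $\Fb(\alpha)V(b)\le\E(C\wedge\alpha)$. Finally $\Xi_b(\ell)\le0$, because $\ell$ is optimal. Therefore
\[
\kappa S(\alpha)\le\Fb(\alpha)V(\ell)\le\Fb(\alpha)\big(V(b)-\alpha\big)\le\E(C\wedge\alpha)-\alpha\Fb(\alpha)=\E[C;C\le\alpha].
\]
This says that $\alpha\ge y_\theta$.

(b) Suppose that $-\infty$ is also optimal at $b$. Then $\Xi_b\ge0$, and $\Xi_b(y)=\kappa S(b-y)$ for $y<-a$. Take $|s|<y_\theta-y_0$, with $s>0$ if $\mu$ is non-increasing on $(y_0,\infty)$ and $s<0$ if it is non-decreasing there. By (a), $\phi_s$ is non-increasing on $(-\infty,\ell]$ in both cases.

Choose $y_1<y_2<-a$ such that $\mu$ is continuous at $b-y_1$ and $b-y_2$ and takes different values there. By \eqref{parts},
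\begin{align*}
H_{-\infty}V(b+s,1)-H_\ell V(b+s,1)&\ge\lambda\kappa S(b-y_1)\big(\phi_s(y_1)-\phi_s(y_2)\big)\\
&=\lambda\kappa S(b-y_1)\,|\mu(b-y_1)-\mu(b-y_2)|\,|s|+o(s).
\end{align*}
With \eqref{e2}, this makes $H_{-\infty}V(b+s,1)$ positive for small $|s|$. That contradicts $G\ge1$. \qed

\subsection{Proofs of Theorem \ref{ThmFail} and Corollary \ref{CorK}}

We take $r=0$, so that $\A\subset[0,p_0/q]$.

\medskip\emph{Step 1: for large $q$, no finite floor is optimal at a point of $\A$.} Otherwise Lemma \ref{LemTie}(a) gives
\[
\frac{qp_0}{\lambda+q}\le qV(b)\le\lambda\theta b\le\frac{\lambda\theta p_0}q,
\]
which fails for large $q$.

\medskip\emph{Step 2: for small $q$, the floor $-\infty$ is not optimal at any point of $\A$.} Suppose that it is optimal at $b=b(q)\in\A$ along a sequence $q\to0$. Put $\eta=p_0-\lambda m>0$. The equation $H_{-\infty}V(b,1)=0$ gives
\[
qV(b)=p_0-\lambda\E[V(b)-V(b-C)]\le p_0-\lambda\E(C\wedge b)=\eta+\lambda S(b).
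\]

For a lower bound, fix $\eta'\in(0,\eta)$ and pay dividends at rate $\eta'$, with no cover and no injections. Let $\varphi(x)$ be the resulting survival probability, which does not depend on $q$. The mean drift is positive, so $\varphi(0)>0$ and $\varphi(x)\to1$ as $x\to\infty$; see \cite{AA}. This strategy shows that $qV(x)\ge\eta'\varphi(x)$.

If $qb\ge\varepsilon>0$ along a subsequence, then $b\to\infty$ and $qV(b)\ge\eta'\varphi(x)+q(b-x)$ for each fixed $x$. In the limit $\eta\ge\eta'\varphi(x)+\varepsilon$, which is false for $\eta'$ near $\eta$ and $x$ large. Hence $qb\to0$. Since $qV(0)$ stays away from $0$,
\begin{equation}\label{big}
V(0)/(1+b)\to\infty .
\end{equation}

On the other hand, $\Xi_b(0)\ge0$. If $k=\infty$, this reads $V(0)\Fb(b)\le\kappa S(b)$, so $V(0)\le\kappa M(1+b)$. If $k<\infty$, it reads $k\big(S(b)-S(b+a)\big)\le\kappa S(b)$. Integrating \eqref{me}, we then get
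\[
0<1-\frac\kappa k\le\frac{S(b+a)}{S(b)}\le\Big(1+\frac{V(0)}{k(1+b)}\Big)^{-1/M}.
\]
Both cases contradict \eqref{big}.

\medskip\emph{Step 3: continuity in $q$.} We show the discount rate as a subscript. Let $q<q'$. Then $\U_q\subset\U_{q'}$, so $V_{q'}\le V_q$.

Put $\varepsilon=2p_0(q'-q)/q^2$. We check that $V_{q'}+\varepsilon\in\U_q$. On $[0,p_0/q]$ we have $(q'-q)V_{q'}\le q\varepsilon$, and \eqref{shift} applies. Beyond $p_0/q$ the slope is $1$, and the Hamiltonian at $v=1$ is at most $p_0-qx\le0$. Hence $V_q\le V_{q'}+\varepsilon$ on $\R$.

It follows that $V_q(x)$ and $G_q(x)$ are jointly continuous in $(q,x)$ for $x\ge0$. Likewise, $H_\ell V_q(x,1)$ is jointly continuous in $(q,x,\ell)$ for $\ell\in\{-\infty\}\cup[0,x]$.

\medskip\emph{Step 4: connectedness.} Let $B$ be the set of pairs $(q,b)$ that satisfy \eqref{form}. Writing \eqref{form} in integrated form shows that $B$ is closed in $(0,\infty)\times\R_+$. Since $b\le p_0/q$ on $B$, closed subsets of $B$ have closed projections on the $q$-axis $(0,\infty)$. The projection of $B$ is the complement of $Q$, so $Q$ is open.

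Let $B_0$ consist of the pairs in $B$ at which some finite floor is optimal, and $B_\infty$ of those at which $-\infty$ is optimal. These sets are closed and cover $B$. By Lemma \ref{LemTie}(b) they are disjoint.

For fixed $q$, the levels satisfying \eqref{form} form an interval, because $G=V'=1$ between any two of them. This interval lies in only one of $B_0$ and $B_\infty$. So the two projections are closed and disjoint. If $Q$ were empty, they would cover $(0,\infty)$, and both would be non-empty by Steps 1 and 2. This is impossible, and Theorem \ref{ThmFail} follows.

\medskip In Corollary \ref{CorK}, condition \eqref{haz} holds with $y_0=0$. The equivalence follows from Theorems \ref{ThmTwo} and \ref{ThmFail}. If $q\in Q$, then Theorem \ref{ThmTwo} gives an optimal two-band strategy, with a finite floor at $b_1$ and the floor $-\infty$ at $b_2$. Steps 1 and 2 exclude this for large and for small $q$. \qed

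\subsection{Proof of Theorem \ref{ThmExp}}

Theorem \ref{ThmTwo} covers exponential claims. Suppose that $F$ is not exponential. Then $F$ has a continuity point $w>0$ with $S(w)\ne m\Fb(w)$, since otherwise $S'=-S/m$ a.e. Necessarily $0<S(w)<m$.

\medskip\emph{Step 1: the choice of $k$.} For small $\varepsilon>0$, put
\begin{gather*}
\rho=\frac{S(w+\varepsilon)}{S(\varepsilon)}\in(0,1),\qquad k=\frac\kappa{1-\rho},\\
T(s)=k\big(S(w+s)-\rho S(s)\big),\qquad R(s)=\theta\int_0^s\Fb(y)\,dy+T(s)^+ .
\end{gather*}
Then $T(\varepsilon)=0$. As $\varepsilon\to0$, the a.e. derivative $T'$ tends uniformly on $[0,\sqrt\varepsilon]$ to
\[
\gamma=\kappa\,\frac{S(w)-m\Fb(w)}{m-S(w)}\ne0 .
\]
Hence, almost everywhere,
\[
R'=\theta+\min(\gamma,0)+o(1)\ \text{ on }(0,\varepsilon),\qquad R'=\theta+\gamma^++o(1)\ \text{ on }(\varepsilon,\sqrt\varepsilon).
\]
The function $R$ is bounded and Lipschitz, so $\delta=\sup_{s>0}(R(s)-R(0))/s$ is finite. Taking $s=\sqrt\varepsilon$ gives $\delta\ge\theta+\gamma^++o(1)$. Also $R(0)=O(\varepsilon)$. Fix $\varepsilon$ so small that
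\[
R'\le\delta-|\gamma|/2\ \text{ a.e. on }(0,\varepsilon),\qquad\delta kw>R(0).
\]

\emph{Step 2: the choice of $q$ and $c$.} Take $q<\lambda\delta$ close to $\lambda\delta$, and put $c=qkw-\lambda R(0)>0$. Consider the profile $W(x)=kw+x$. At $(s,1)$, the best floor in $[0,s]$ is $0$, and passing to the floor $-\infty$ adds $\lambda T(s)$. Therefore
\[
h(s):=HW(s,1)=\lambda\big(R(s)-R(0)\big)-qs .
\]
For $q$ close to $\lambda\delta$ we have $h(s)\le-\lambda|\gamma|s/4$ on $[0,\varepsilon]$. The number $\omega=\sup h$ is positive. It tends to $0$ as $q\uparrow\lambda\delta$, because $h(s)\le(\lambda\delta-q)s$ and $R$ is bounded.

By \eqref{shift}, $W+\omega/q\in\U$, so $V\le W+\omega/q$. The quantity $HV(0,1)$ depends only on $V(0)$, and it is strictly decreasing in $V(0)$ by \eqref{shift}. As $HV(0,1)\le0=HW(0,1)$, we get $V(0)\ge W(0)$. So $V-W$ is non-negative and non-decreasing on $\R$, and \eqref{mono} gives
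\[
0=HV(s,G(s))\le HV(s,1)+p_0(G(s)-1)\le h(s)+p_0(G(s)-1).
\]
Thus $G(s)-1\ge\lambda|\gamma|s/(4p_0)$ on $[0,\varepsilon]$.

\medskip\emph{Step 3: no level satisfies \eqref{form}.} The last inequality excludes $b\in(0,\varepsilon]$. If $b=0$, then $HV(0,1)=0$ and $V'=1$, so $V=W$. This contradicts $\omega>0$, since $HV(\cdot,1)\le0$. If $b>\varepsilon$, then
\[
\frac\omega q\ge V(\varepsilon)-W(\varepsilon)\ge\int_0^\varepsilon(G(s)-1)\,ds\ge\frac{\lambda|\gamma|\varepsilon^2}{8p_0}.
\]
This fails for $q$ close to $\lambda\delta$, because $\omega\to0$ while $p_0$ stays bounded. For such $q$, no barrier strategy is optimal. \qed

\end{document}
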